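# Recruiting Informants in Green Security Games: A Tight 1−1/e Threshold for Patrol Gain against Level-0 Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the green security game with community engagement of Huang et al. (AAMAS 2020), a defender recruits $k$ informants and then patrols according to their tips. Recruitment is NP-hard and its objective is not submodular, and the known guarantees for multiple attackers require enumerating all sets of $k$ informants. We study the *patrol gain*, the utility in excess of leaving every attack uncovered. We (i) give a deterministic $(1-1/e-\varepsilon)$-approximation of the optimal gain against level-0 attackers, which runs in $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial on every instance; (ii) prove that the ratio $1-1/e+\varepsilon$ is NP-hard, as is any positive ratio for the raw utility; (iii) give a deterministic fully polynomial approximation scheme for the level-0 gain of a given set; and (iv) obtain the ratio $1-1/e$ against any number of level-$\infty$ attackers, up to an arbitrarily small additive error per expected attack. The last result lets the defender select among fixed points, and it takes polynomial time when the accuracy is fixed and the product of precision and payoff magnitude is bounded.

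## 1 Introduction

Rangers can visit only a small part of a protected area each day, so advance word of a poacher's plans is valuable. Conservation agencies obtain it from members of nearby communities. Since an agency can support only a few informants, it must decide whose social ties are worth the most.

Huang, Shen, Zeng, Gu, Singh and Fang [10] formalized this decision as a two-stage security game with potential informants $X$, attackers $Y$, $n$ targets and $r$ defensive resources. For level-0 attackers they proved that choosing the best $k$ informants is NP-hard (their Theorem 4.2). Their guarantee for recruitment (their Theorem 4.5) assumes at most $C'$ attacks in expectation and payoffs bounded by $Q$. For $C>C'$, it gives additive error
$$2Q\,e^{-2(C-C')^2/|Y|}\Big(C+\frac{1}{1-e^{-4(C-C')/|Y|}}\Big)$$
in time $O(|X|^k n^2 r|Y|^{C+3})$. Having shown that the objective is not submodular, they proposed a search heuristic to avoid the factor $|X|^k$. For a level-$\infty$ attacker they gave a bi-level program, without a guarantee for solving its outer level.

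Three obstacles stand in the way of an efficient algorithm. First, informants can be perfect complements, so that each is useless alone. Second, even the value of one fixed set is a sum over exponentially many tips. Third, against level-$\infty$ attackers any change of patrol can move the fixed point that defines their behavior.

Our main contribution determines the approximation threshold of the level-0 patrol gain. For every $\varepsilon>0$, a deterministic algorithm attains a $1-1/e-\varepsilon$ fraction of the optimum in $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial (Theorem 4.8). It needs no assumption on $k$, the network, the payoffs or the number of attacks. The ratio $1-1/e+\varepsilon$ is NP-hard (Theorem 4.2). The idea is that a defender with weaker informants can invent the tips she lacks and then act as if she had the best ones. What this imitation earns is bounded below by a submodular function, which hashing reduces to a number of parameters depending only on $\varepsilon$.

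Our second contribution is a deterministic fully polynomial approximation scheme for the level-0 gain of a given set (Theorem 4.4).

Finally, we treat any number of level-$\infty$ attackers, with the defender selecting the fixed point as in [10]. When the precision times the payoff bound is constant, we give an additive approximation scheme for the bi-level program (Theorem 5.3). Combined with our recruitment method, it gives the ratio $1-1/e$ up to an additive error (Theorem 5.4).

## 2 Related Work and Background

The closest work is [10], whose model we use unchanged. Shen et al. [14] study an informant who reports strategically, and Wu et al. [16] deploy community members as patrollers. Those papers address different decisions from recruitment in a social network, for which we know of no earlier polynomial-time constant-factor approximation.

Recruitment is a problem of information acquisition. Krause and Guestrin [11] note that the value of information is generally not submodular. Chen and Waggoner [6] obtain the ratio $1-1/e$ when signals are substitutes, and show that no positive ratio is possible in general in an oracle model. Bounds based on the submodularity ratio [2] do not help here, because that ratio can be zero on the instances of Proposition 4.1.

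Our proofs borrow several ideas. Comparing information sources by simulation goes back to Blackwell [3], and resampling inputs while preserving their distribution is used in mechanism design [9]. Hashing to separate a few important items is the idea of color-coding [1]. Sums of truncated submodular functions appear in [12]. Optimizing over marginals through a best-response oracle is standard [4, 8, 17]. The recursion over targets in Lemma 4.3 adapts Algorithm 2 of [10], and our hardness proof starts from maximum coverage, as theirs does.

We use four published results. Throughout, $\theta=1-1/e$.

* **Greedy [13].** If $f$ is monotone and submodular with $f(\emptyset)=0$, then $k$ greedy steps return a set $\mathsf{Greedy}(f)$ of value at least $\theta\max_{|U|\le k}f(U)$.
* **Coverage [7, Theorem 5.3 and its proof].** For every $\eta>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover all elements from those in which any $k$ sets cover at most a $\theta+\eta$ fraction.
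* **Hashing [5].** Let $\ell$ be prime, and let $h_1\in\{1,\dots,\ell-1\}$ and $h_2\in\{0,\dots,\ell-1\}$ be independent and uniform. Two distinct elements of $\{0,\dots,\ell-1\}$ collide under $v\mapsto((h_1v+h_2)\bmod \ell)\bmod K$ with probability at most $1/K$.
* **Ellipsoid method [8, Theorem 6.4.9 and Lemma 6.5.15].** Suppose a linear program has a finite optimum, constraints of polynomial bit length and a polynomial-time separation oracle returning violated constraints. Then one can solve it in polynomial time and find an optimal dual solution supported on constraints returned by the oracle.

## 3 Model

We recall the game of [10]. The targets are $[n]$, and the defender has an integer number $r\ge1$ of resources. A patrol is a coverage vector in $\mathcal P=\{\mathbf x\in[0,1]^n:\sum_i x_i\le r\}$. An attack on a covered target $i$ pays $R_i^d>0$ to the defender and $P_i^a<0$ to the attacker. On an uncovered target it pays $P_i^d<0$ and $R_i^a>0$. Let $a_i=R_i^d-P_i^d$, and let $Q$ be the largest absolute value of a payoff.

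There are $m=|Y|$ attackers, in a fixed order. Attacker $v$ attacks with probability $p_v$ and draws his target from a common distribution $\mathbf q$. A recruited informant $u\in X$ reports this attack and its target with probability $w_{uv}$, which is zero if $u$ and $v$ are not connected. All these choices are independent. We assume that $M=\sum_vp_v$ is positive.

If $U\subseteq X$ is recruited, then $v$ is reported with probability
$$s_v(U)=p_v\Big(1-\prod_{u\in U}(1-w_{uv})\Big).$$
Write $\mu(U)=\sum_v s_v(U)$. The tips $\mathbf V$ consist of the set $V_0$ of reported attackers and their targets, and $t_i$ counts the reports on target $i$. An unreported attacker attacks with conditional probability $\tilde p_v=(p_v-s_v)/(1-s_v)\le p_v$, taken to be $0$ if $s_v=1$. The expected number of unreported attacks given the tips is therefore $S(V_0)=\sum_{v\notin V_0}\tilde p_v\le M$.

A *strategy* $\mathbf x$ assigns a patrol $\mathbf x(\mathbf V)$ to all possible tips, and $\mathbf x(\emptyset)$ is the routine patrol. Its gain, utility and marginal coverage are
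$$\mathsf{Gain}(U,\mathbf x,\mathbf q)=\mathbb E\sum_i a_i\big(t_i+q_iS(V_0)\big)x_i(\mathbf V),\tag{1}$$
$$\mathsf{Util}(U,\mathbf x,\mathbf q)=M\sum_iq_iP_i^d+\mathsf{Gain}(U,\mathbf x,\mathbf q),\qquad \mathsf{MS}(U,\mathbf x,\mathbf q)=\mathbb E\,\mathbf x(\mathbf V).$$
Equivalently, each attack on $i$ adds $a_ix_i(\mathbf V)\ge0$ to the gain. We may describe strategies using private coins, since averaging over the coins preserves all three quantities.

Define
$$\alpha=\sum_iq_ia_i,\qquad \beta=\max_{\mathbf x\in\mathcal P}\sum_iq_ia_ix_i,\qquad\text{so that } \beta\le\alpha\le2Q.$$
Targets are independent of who attacks and who is reported. Conditional on those events, any attack contributes at most $\alpha$ to the expected gain, and an unreported attack contributes at most $\beta$.

### 3.1 Level-0 and Level-∞ Responses

The quantal response $\mathsf{QR}(\mathbf x)$ gives target $i$ probability proportional to $e^{\lambda[x_iP_i^a+(1-x_i)R_i^a]}$, where $\lambda\ge0$ is the precision.

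At level 0, the routine patrol $\mathbf x_0$ is optimal against quantal response [18], and $\mathbf q=\mathsf{QR}(\mathbf x_0)$. We take $\mathbf x_0$ and $\mathbf q$ as rational inputs, and our algorithms accept any patrol and any distribution in their place. Let
$$G(U)=\max_{\mathbf x:\ \mathbf x(\emptyset)=\mathbf x_0}\mathsf{Gain}(U,\mathbf x,\mathbf q),\qquad \mathsf{OPT}=\max_{|U|\le k}G(U).$$
The objective of [10] is $\mathsf{DefEU}(U)=M\sum_iq_iP_i^d+G(U)$, which differs from $G$ by a constant.

At level $\infty$, the routine patrol is also a decision variable. Following the program in [10, Section 5.2], we set
$$\mathsf{DefEU}^\infty(U)=\max\{\mathsf{Util}(U,\mathbf x,\mathbf q):\ \mathbf q=\mathsf{QR}(\mathsf{MS}(U,\mathbf x,\mathbf q))\},$$
so the defender selects the fixed point if there are several. Let $\mathsf{OPT}^\infty=\max_{|U|\le k}\mathsf{DefEU}^\infty(U)$. Since $\mathbf q$ now varies, we measure utility from the baseline $\mathsf{Base}=M\min_iP_i^d$.

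We write $|I|$ for the encoding length of the instance.

## 4 Defending against Level-0 Attackers

In this section we bound what efficient algorithms can achieve and then meet the bound.

### 4.1 Complexity Results

We first explain the choice of the gain as the objective.

**Proposition 4.1.** *It is NP-hard to decide whether $\max_{|U|\le k}\mathsf{DefEU}(U)>0$, even when $\mathsf{DefEU}(\emptyset)=0$, $n=2$ and $r=1$. Unless P = NP, neither $\mathsf{DefEU}(U)$ nor $\mathsf{DefEU}(U)-\mathsf{DefEU}(\emptyset)$ admits a polynomial-time approximation with any positive ratio.*

**Theorem 4.2.** *Fix $\varepsilon\in(0,1/e)$ and $\lambda\ge0$. It is NP-hard to find $U$ with $|U|\le k$ and $G(U)\ge(\theta+\varepsilon)\mathsf{OPT}$. This holds even with one resource, a constant number of identical targets and $M\le1$. On the same instances, it is NP-hard to find $U$ with $|U|\le k$ and*
$$\mathsf{DefEU}^\infty(U)-\mathsf{Base}\ge(\theta+\varepsilon)(\mathsf{OPT}^\infty-\mathsf{Base})-\varepsilon QM/2 .$$

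Both proofs are in Appendix A.

### 4.2 Finding a Near-Optimal Set of Informants

Our algorithm builds a short list of candidate sets and evaluates each one. We begin with evaluation.

#### 4.2.1 Calculating $G(U)$

Given $\eta>0$, round each $\tilde p_v$ down to a multiple of $\eta/m$. Let $\hat S$ be the resulting version of $S$, so that $S-\eta\le\hat S\le S$. For $\mathbf y\in\mathbb Q^n$, give target $i$ the score $a_i(t_i+q_i\hat S)-y_i$. The *score rule* $\mathbf x^{\mathbf y}$ ranks the targets by score, breaks ties by index, and covers those among the first $r$ whose score is positive. It maximizes the total covered score over $\mathcal P$.

**Lemma 4.3.** *All the probabilities $\Pr[\,|V_0|=N,\ \hat S=\hat s,\ t_i=t,\ x_i^{\mathbf y}=1\,]$ can be computed exactly in time polynomial in $M/\eta$ and the encoding length of the data.*

*Proof.* The pair $(|V_0|,\hat S)$ is a sum of $m$ independent two-valued vectors, and its partial sums take at most $(m+1)(mM/\eta+1)$ values. Its distribution follows by successive convolution. Given $(N,\hat s)$, the counts $(t_1,\dots,t_n)$ are multinomial with parameters $N$ and $\mathbf q$.

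If $i$ has nonpositive score with $t$ reports, the required probability is zero. Otherwise let $\chi(l,t')\in\{0,1\}$ indicate that target $l$ with $t'$ reports outranks $i$ with $t$ reports. The conditional probability that $t_i=t$ and $i$ is covered equals
$$N!\,\frac{q_i^t}{t!}\sum_{c<r}\,[\xi^{N-t}\zeta^c]\prod_{l\ne i}\ \sum_{t'=0}^{N}\frac{(q_l\xi)^{t'}}{t'!}\,\zeta^{\chi(l,t')},$$
where the brackets extract a coefficient. The product has polynomial degree in two variables and can be expanded directly. ∎

**Theorem 4.4.** *Given $U$ and $\varepsilon\in(0,1)$, one can deterministically compute, in time $\mathrm{poly}(|I|,1/\varepsilon)$, a number $\hat G(U)$ and a strategy $\mathbf x$ with $\mathbf x(\emptyset)=\mathbf x_0$ such that*
$$(1-\varepsilon)G(U)\le\hat G(U)\le\mathsf{Gain}(U,\mathbf x,\mathbf q)\le G(U).$$

*Proof.* Take $\eta=\varepsilon$. Let $\mathbf x$ play $\mathbf x_0$ when $V_0=\emptyset$ and the score rule with $\mathbf y=\mathbf 0$ otherwise. Let $\hat G(U)$ be the value of (1) with $S$ replaced by $\hat S$ on the event $V_0\ne\emptyset$. Lemma 4.3 computes it, and the last two inequalities are immediate.

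The score rule is optimal for the rounded objective, so $G(U)\le\hat G(U)+\varepsilon\beta\Pr[V_0\neq\emptyset]$. Covering the target of the first reported attacker shows that $G(U)\ge\alpha\Pr[V_0\ne\emptyset]$. Since $\beta\le\alpha$, the first inequality follows. ∎

#### 4.2.2 Selecting Informants $U$

For $C\subseteq Y$, let
$$\sigma_C(U)=1-\prod_{v\in C}(1-s_v(U))$$
be the probability that some member of $C$ is reported. This is the probability that $U$ meets the random set of potential informants who observe an attack by a member of $C$. Hence $\sigma_C$ is monotone and submodular. So are $\mu$ and every nonnegative combination of truncations $\min\{c,\sigma_C\}$ with $c\ge 0$.

For $\varepsilon\in(0,1/2]$, put
$$L=\lceil480\,\varepsilon^{-2}\ln(2/\varepsilon)\rceil,\qquad K=\lceil L^2/\varepsilon\rceil,\qquad D=\lceil16K/\varepsilon\rceil .$$
Identify $Y$ with $\{0,\dots,m-1\}$ and choose a prime $\ell\in[m,2m]$.

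> **Algorithm 1: Shortlist$(\varepsilon)$**
>
> 1. Set $U_0\gets\mathsf{Greedy}(\mu)$, $\ \rho\gets\min\{1,2\mu(U_0)\}$ and $\mathcal L\gets\{U_0\}$.
> 2. For each hash function $(h_1,h_2)$ of Section 2:
>    * Give each attacker with $p_v>M/K$ his own class, and hash the others into $K$ classes. Call the nonempty classes $C_1,C_2,\dots$. There are at most $2K$.
>    * For each choice of integers $b_j,c_j\in\{0,\dots,D\}$, add $\mathsf{Greedy}(f)$ to $\mathcal L$, where $f(U)=\sum_jb_j\min\{\rho c_j/D,\ \sigma_{C_j}(U)\}$.
> 3. Return $\mathcal L$.

The algorithm makes $O(m^2)(D+1)^{4K}=2^{O(\varepsilon^{-5}\log^3(1/\varepsilon))}m^2$ greedy runs. It does not read the payoffs, $r$ or $\mathbf q$.

For the analysis, fix any distribution $\mathbf q$, any set $U^*$ with $|U^*|\le k$, and any strategy $\mathbf x^*$. Write
$$G^*=\mathsf{Gain}(U^*,\mathbf x^*,\mathbf q),\qquad \bar\mu=\min\Big\{1,\max_{|U|\le k}\mu(U)\Big\},\qquad H=\alpha+\beta M .$$
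We say that $U$ *imitates $(U^*,\mathbf x^*)$ with gain $g$* if there is a strategy $\mathbf x$ such that

* (a) $\mathsf{MS}(U,\mathbf x,\mathbf q)=\mathsf{MS}(U^*,\mathbf x^*,\mathbf q)$ and $\mathsf{Gain}(U,\mathbf x,\mathbf q)\ge g$; and
* (b) the gain remains at least $g$ when $\mathbf x(\emptyset)$ is reset to $\mathbf x^*(\emptyset)$.

Property (b) serves level 0, where an uninformed defender must follow $\mathbf x_0$. Property (a) serves level $\infty$.

When tips are plentiful, maximizing their expected number is enough.

**Lemma 4.5.** *If $\mu(U^*)\ge L$, then $U_0$ imitates $(U^*,\mathbf x^*)$ with gain $(\theta-\varepsilon)G^*-\varepsilon H$.*

When tips are scarce, we use a submodular lower bound that is nearly tight at $U^*$. Given a partition $(C_j)$ of $Y$, let $\sigma_j=\sigma_{C_j}(U^*)$ and $M_j=\sum_{v\in C_j}p_v$. Let $d_j=0$ if $|C_j|=1$, and $d_j=M_j$ otherwise. Define
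$$\mathrm{err}=\alpha\sum_j\sum_{\substack{v,v'\in C_j\\ v<v'}}s_v(U^*)s_{v'}(U^*)+2\beta\sum_j\sigma_jd_j .$$

**Lemma 4.6.** *For every partition there are $\gamma_0\ge0$ and a weight $\gamma_j\in[0,H]$ for each class such that*

1. *$\gamma_0+\sum_j\gamma_j\sigma_j\ge G^*-\mathrm{err}$;*
2. *every $U\subseteq X$ imitates $(U^*,\mathbf x^*)$ with gain $\gamma_0+\sum_j\gamma_j\min\{\sigma_j,\sigma_{C_j}(U)\}$.*

The two lemmas are proved in Appendices B and C. Together they show that one list serves all payoffs and all strategies.

**Theorem 4.7.** *Some $U\in\mathcal L$ imitates $(U^*,\mathbf x^*)$ with gain $(\theta-\varepsilon)G^*-\varepsilon\bar\mu H$.*

*Proof.* If $\bar\mu=0$, no feasible set ever yields a tip and the claim is trivial. Otherwise write $\mu=\mu(U^*)$. If $\mu\ge L$, then $\bar\mu=1$ and Lemma 4.5 applies. So assume $\mu<L$, which implies $\mu\le L\bar\mu$.

Choose the hash function at random. The first term of $\mathrm{err}$ has expectation at most $\alpha\mu^2/(2K)$. The class of a hashed attacker $v$ has expected mass $M_j$ at most $p_v+M/K\le2M/K$. Since $\sigma_j\le\sum_{v\in C_j}s_v(U^*)$, the second term has expectation at most $4\beta\mu M/K$. Using $L\ge8$, some hash function therefore gives
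$$\mathrm{err}\le\frac{\mu}{K}\Big(\frac{\alpha L}{2}+4\beta M\Big)\le\frac{L^2\bar\mu H}{2K}\le\frac{\varepsilon\bar\mu H}{2}.$$

Fix this partition and the weights from Lemma 4.6. The greedy guarantee gives $\sigma_j\le\bar\mu\le\rho\le2\bar\mu$. Hence the algorithm tries $b_j=\lfloor D\gamma_j/H\rfloor$ and $c_j=\lfloor D\sigma_j/\rho\rfloor$. For this $f$, rounding loses at most $2H\rho/D$ per class, so
$$\frac HDf(U^*)\ge\sum_j\gamma_j\sigma_j-\frac{8K\bar\mu H}{D}\ge\sum_j\gamma_j\sigma_j-\frac{\varepsilon\bar\mu H}{2}.$$
For $U=\mathsf{Greedy}(f)$ we obtain
$$\gamma_0+\sum_j\gamma_j\min\{\sigma_j,\sigma_{C_j}(U)\}\ \ge\ \gamma_0+\frac HDf(U)\ \ge\ \gamma_0+\theta\frac HDf(U^*)\ \ge\ \theta G^*-\varepsilon\bar\mu H .$$
Part 2 of Lemma 4.6 completes the proof. ∎

We can now prove the main result, whose ratio is optimal by Theorem 4.2.

**Theorem 4.8.** *There is a deterministic algorithm that, given any level-0 instance and $\varepsilon\in(0,1/2]$, runs in time $2^{O(\varepsilon^{-5}\log^3(1/\varepsilon))}\mathrm{poly}(|I|)$ and returns a set $U$ with $|U|\le k$ and a strategy $\mathbf x$ with $\mathbf x(\emptyset)=\mathbf x_0$ such that*
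$$G(U)\ge\mathsf{Gain}(U,\mathbf x,\mathbf q)\ge(1-1/e-\varepsilon)\,\mathsf{OPT}.$$

*Proof.* We first show that $\bar\mu H\le4\,\mathsf{OPT}$. Recruit a feasible set that maximizes $\mu$, and let $\omega=\Pr[V_0\ne\emptyset]$. Then $\omega\ge1-e^{-\bar\mu}\ge\theta\bar\mu$. Covering the target of the first reported attacker gains at least $\alpha\omega$. Playing the patrol that attains $\beta$ whenever $V_0\neq\emptyset$ gains at least $\beta\big(M-S(\emptyset)(1-\omega)\big)\ge\beta M\omega$. Averaging the two bounds gives $\mathsf{OPT}\ge\theta\bar\mu H/2\ge\bar\mu H/4$.

Apply Theorem 4.7 to an optimal pair $(U^*,\mathbf x^*)$. By property (b), some $U\in\mathcal L$ has $G(U)\ge(\theta-5\varepsilon)\mathsf{OPT}$. Return the member of $\mathcal L$ with the largest $\hat G$, together with its strategy from Theorem 4.4. Its gain is at least $(\theta-6\varepsilon)\mathsf{OPT}$. Running the procedure with $\varepsilon/6$ proves the theorem. ∎

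**Remark 4.9.** The cardinality constraint enters only through the guarantee of $\mathsf{Greedy}$. Sviridenko's algorithm [15] has the same guarantee under a knapsack constraint, so Theorem 4.8 also holds for informants with individual costs and a total budget.

## 5 Defending against Level-∞ Attackers

Imitation preserves marginal coverage, and hence preserves the attackers' fixed point. The same list of candidates therefore works at level $\infty$. What remains is to compute a good strategy for each candidate.

### 5.1 Restoring the Fixed Point

Discretization perturbs $\mathbf q$. The following lemma lets the defender absorb the perturbation without changing her marginal coverage.

**Lemma 5.1.** *For every $U$, strategy $\mathbf x$ and distributions $\mathbf q,\mathbf q'$, there is a strategy $\mathbf x'$ with*
$$\mathsf{MS}(U,\mathbf x',\mathbf q')=\mathsf{MS}(U,\mathbf x,\mathbf q),\qquad \mathsf{Util}(U,\mathbf x',\mathbf q')\ge\mathsf{Util}(U,\mathbf x,\mathbf q)-QM\|\mathbf q-\mathbf q'\|_1 .$$

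*Proof.* Convert a target $i\sim\mathbf q'$ as follows. Keep it with probability $\min\{1,q_i/q_i'\}$, and otherwise redraw it in proportion to $(\mathbf q-\mathbf q')^+$. The result has distribution $\mathbf q$ and differs from $i$ with probability $\|\mathbf q-\mathbf q'\|_1/2$.

Let $\mathbf x'$ convert each reported target independently and apply $\mathbf x$ to the converted tips. This gives the stated marginal. For the utility, imagine converting the unreported targets as well. The converted attacks are distributed as in the game with $\mathbf q$. An attack pays the same in both games unless its target changed, in which case the payoffs differ by at most $2Q$. ∎

### 5.2 Solving the Bi-Level Optimization

At the inner level we confine the marginal coverage to a small box. Let $1/\delta$ be a positive integer. Let $\widehat{\mathsf{Util}}$ be the utility computed with $\hat S$ in place of $S$, for $\eta=\delta M$. Then
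$$\widehat{\mathsf{Util}}\le\mathsf{Util}\le\widehat{\mathsf{Util}}+2\delta QM.\tag{2}$$

**Lemma 5.2.** *Given $U$, a rational distribution $\mathbf q$ and a rational $\mathbf z\in\mathcal P$, one can maximize $\widehat{\mathsf{Util}}(U,\mathbf x,\mathbf q)$ subject to $\mathbf z\le\mathsf{MS}(U,\mathbf x,\mathbf q)\le\mathbf z+\delta\mathbf 1$ in time polynomial in $1/\delta$ and the encoding length of the data. The solution is a mixture of score rules.*

*Proof.* The vertices of $\mathcal P$ are integral, so every strategy is a mixture of $0/1$-valued strategies. The problem is a linear program in the mixture weights. It is feasible because the constant strategy $\mathbf z$ qualifies. Its dual minimizes $y_0+\langle\mathbf y^+,\mathbf z+\delta\mathbf 1\rangle-\langle\mathbf y^-,\mathbf z\rangle$ over $y_0\in\mathbb R$ and $\mathbf y^\pm\ge\mathbf 0$, subject to
$$y_0\ge\widehat{\mathsf{Util}}(U,\mathbf x,\mathbf q)-\langle\mathbf y^+-\mathbf y^-,\mathsf{MS}(U,\mathbf x,\mathbf q)\rangle\quad\text{for all $0/1$-valued }\mathbf x .$$
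The probabilities of all tips have a common denominator of polynomial length, so these constraints have polynomial bit length. The score rule for $\mathbf y^+-\mathbf y^-$ maximizes the right-hand side, and Lemma 4.3 computes its coefficients. This is a separation oracle, and the ellipsoid method finishes the proof. ∎

At the outer level we enumerate boxes, treating targets with nearly equal payoffs as interchangeable. The details are in Appendix D.

**Theorem 5.3.** *Given $U$ and $\varepsilon\in(0,1)$, one can deterministically compute, in time $(n+1)^{O((1+\lambda Q)^5/\varepsilon^5)}\mathrm{poly}(|I|)$, a strategy $\mathbf x$ and a distribution $\mathbf q=\mathsf{QR}(\mathsf{MS}(U,\mathbf x,\mathbf q))$ with*
$$\mathsf{Util}(U,\mathbf x,\mathbf q)\ge\mathsf{val}(U)\ge\mathsf{DefEU}^\infty(U)-\varepsilon QM,$$
*where $\mathsf{val}(U)$ is a rational number returned by the algorithm.*

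The fixed-point equation holds exactly. Since $\mathbf q$ may be irrational, it is output symbolically as $\mathsf{QR}(\hat{\mathbf x})$ for a rational vector $\hat{\mathbf x}$. The conversion probabilities of Lemma 5.1 are expressed in terms of it.

**Theorem 5.4.** *Fix $\varepsilon\in(0,1/2]$ and an upper bound on $\lambda Q$. For any numbers of informants, attackers and targets, a deterministic polynomial-time algorithm returns $U$ with $|U|\le k$, a strategy $\mathbf x$ and a fixed point $\mathbf q=\mathsf{QR}(\mathsf{MS}(U,\mathbf x,\mathbf q))$ such that*
$$\mathsf{Util}(U,\mathbf x,\mathbf q)-\mathsf{Base}\ge(1-1/e)(\mathsf{OPT}^\infty-\mathsf{Base})-\varepsilon QM .$$

*Proof.* Let $(U^*,\mathbf x^*,\mathbf q^*)$ be optimal, and apply Theorem 4.7 with $\mathbf q^*$. By property (a), $\mathbf q^*$ is also a fixed point for the imitating strategy of some $U\in\mathcal L$.

We have $G^*\le2QM$. Since $\bar\mu\le\min\{1,M\}$, we also have $\bar\mu H\le4QM$. Finally, $M\sum_iq_i^*P_i^d\ge\mathsf{Base}$. Therefore
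$$\mathsf{DefEU}^\infty(U)-\mathsf{Base}\ge\theta(\mathsf{OPT}^\infty-\mathsf{Base})-6\varepsilon QM .$$
Apply Theorem 5.3 to each member of $\mathcal L$ and keep the one with the largest $\mathsf{val}$. This loses a further $\varepsilon QM$. Running the procedure with $\varepsilon/7$ proves the theorem. ∎

## 6 Discussion and Conclusion

Although the level-0 patrol gain is not submodular, its approximation threshold is exactly that of submodular maximization, $1-1/e$. The same constant holds at level $\infty$, up to an additive error, when $\lambda Q$ is bounded. The candidate sets depend only on the network, the attack probabilities and the budget, so they remain valid when payoffs or resources change.

The results are theoretical, and the dependence on $\varepsilon$ is too large for Algorithm 1 to be run as written. We leave open whether that dependence can be made polynomial, and whether the exponent in Theorem 5.3 can be made independent of $\lambda Q$. Our algorithms do not cover finite levels $\kappa\ge1$, where imitation would have to preserve marginal coverage under several attack distributions at once.

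# Appendix

## A Proofs of Proposition 4.1 and Theorem 4.2

Both reductions start from a set system. Informants are sets and attackers are elements, with $w_{uv}=1$ if $v\in u$ and $w_{uv}=0$ otherwise. Let $c(U)$ be the fraction of elements covered by $U$.

*Proof of Proposition 4.1.* Take $p_v=1$, $\lambda=0$, $n=2$ and $r=1$. Set $R_1^d=R_2^d=\frac12$, $P_1^d=\frac12-2m$ and $P_2^d=-\frac12$. Then $\mathbf q=(\frac12,\frac12)$, $a_1=2m$, $a_2=1$ and $\mathbf x_0=(1,0)$. Always covering target 1 has utility $0$.

If $c(U)<1$, then $S\ge1$ always, so $a_1(t_1+S/2)\ge m\ge a_2(t_2+S/2)$. Covering target 1 is then always optimal, and $\mathsf{DefEU}(U)=0$.

If $c(U)=1$, then with probability $2^{-m}$ all attackers are reported on target 2. Switching to target 2 on that event gives $\mathsf{DefEU}(U)>0$. The sets of positive utility are thus exactly the set covers, and deciding whether a cover of size at most $k$ exists is NP-hard. ∎

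*Proof of Theorem 4.2.* Fix a rational $\eta\in(0,\varepsilon/5]$, and take a gap instance of coverage for this $\eta$. Let $p_v=\eta/m$, so that $M=\eta$. Use one resource and $n=\lceil e^\lambda/\eta\rceil$ targets, with all rewards $\frac12$ and all penalties $-\frac12$. Then $Q=\frac12$, $a_i=1$ and $\mathsf{Util}-\mathsf{Base}=\mathsf{Gain}$.

The uniform routine patrol is optimal. Indeed, $\mathsf{QR}(\mathbf x)$ is ordered oppositely to $\mathbf x$, so $\langle\mathsf{QR}(\mathbf x),\mathbf x\rangle\le1/n$ by Chebyshev's sum inequality.

Every quantal response has $q_i\le e^\lambda/n\le\eta$, so $\alpha=1$ and $\beta\le\eta$. At either level, every strategy therefore satisfies
$$\mathsf{Gain}(U,\mathbf x,\mathbf q)\le M(c(U)+\eta).$$
If $c(U)=1$, covering the target of the first reported attacker gains at least $1-e^{-M}\ge M(1-\eta)$ for every $\mathbf q$. This strategy has a level-$\infty$ fixed point by Brouwer's theorem [10, Theorem 5.1].

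Suppose a full cover exists. A set $U$ meeting either guarantee in the theorem then has
$$c(U)\ge(\theta+\varepsilon)(1-\eta)-\varepsilon/4-\eta>\theta+\eta .$$
Computing $c(U)$ thus decides the gap problem. ∎

## B Proof of Lemma 4.5

Write $\mu=\mu(U^*)\ge L$, and let $s_v$, $\tilde p_v$ and $S$ refer to $U^*$. For $F\subseteq Y$, give the members of $F$ independent targets $\tau_v\sim\mathbf q$, and define
$$A(F)=\sum_{v\in F}\mathbb E\big[a_{\tau_v}x^*_{\tau_v}(F,\tau)\big]\le\alpha|F|,\qquad B(F)=\mathbb E\sum_iq_ia_ix_i^*(F,\tau)\le\beta .$$
From now on, let $F$ be distributed as the reported set under $U^*$. Then $G^*=\mathbb E[A(F)+S(F)B(F)]$.

**The strategy.** The greedy guarantee gives $\mu(U_0)\ge\theta\mu$. Having recruited $U_0$, the defender proceeds as follows.

1. She keeps each reported attacker independently with probability $\theta\mu/\mu(U_0)$. The number $N$ kept has mean $\theta\mu$ and variance at most $\mu$.
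2. She draws $F$ independently of everything else.
3. She picks a uniformly random subset of $F$ of size $\min\{N,|F|\}$ and matches it, in order, to that many kept attackers.
4. She gives each matched member of $F$ the target of its partner, and every other member a fresh target from $\mathbf q$. She plays $\mathbf x^*$ on these tips.

Condition on who attacks, who is kept, $F$ and the matching. The simulated targets are then independent draws from $\mathbf q$, and they are independent of the targets of the attacks that were not kept. So the simulated tips have the same distribution as the tips under $U^*$, and the marginal coverage is preserved.

Given $F$, each of its members is matched with probability $\varphi(|F|)$, where $\varphi(y)=\mathbb E\min\{1,N/y\}$ for $y>0$ and $\varphi(0)=1$. The number of attacks not kept is independent of $F$ and has mean $M-\theta\mu$. Hence the gain is at least
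$$\mathbb E[\varphi(|F|)A(F)]+(M-\theta\mu)\,\mathbb E B(F).\tag{3}$$

For real $z$ and $d>0$ we have $(z-d)^+\le z^2/(4d)$. Consequently, any random variable $Z$ with variance at most $\mu$ satisfies
$$\mathbb E(Z-\mathbb EZ-\mu/e)^+\le e/4<1.\tag{4}$$

**The first term of (3).** By (4), $\mathbb E\min\{N,\mu\}\ge\theta\mu-1$. Since $\varphi$ is nonincreasing and $\mu\ge4/\varepsilon$, every $y\le(1+\varepsilon/2)\mu$ satisfies
$$\varphi(y)\ge\frac{\theta\mu-1}{(1+\varepsilon/2)\mu}\ge\theta-\varepsilon .$$
For larger $F$, independence and the Chernoff bound give
$$\mathbb E\big[|F|;\,|F|>(1+\tfrac\varepsilon2)\mu\big]=\sum_vs_v\Pr\big[1+|F\setminus\{v\}|>(1+\tfrac\varepsilon2)\mu\big]\le\mu\Pr\big[|F|\ge(1+\tfrac\varepsilon4)\mu\big]\le\mu e^{-\varepsilon^2\mu/48}.$$
The last expression decreases for $\mu\ge48/\varepsilon^2$. It is therefore at most $480\varepsilon^{-2}\ln(2/\varepsilon)(\varepsilon/2)^{10}\le\varepsilon$. So the first term is at least $(\theta-\varepsilon)\mathbb EA(F)-\varepsilon\alpha$.

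**The second term of (3).** The variable $S(F)$ has mean $M-\mu$ and variance $\sum_vs_v(1-s_v)\tilde p_v^2\le\mu$. By (4), $\mathbb E\big(S(F)-(M-\theta\mu)\big)^+\le1$. So the second term is at least $\mathbb E[S(F)B(F)]-\beta$.

**The routine patrol.** Resetting $\mathbf x(\emptyset)$ loses at most $\beta M\Pr[V_0=\emptyset]\le\beta Me^{-\theta\mu}\le\beta M/\mu$. Also $\beta\le\beta M/\mu$, because $\mu\le M$. With or without the reset, the gain is therefore at least
$$(\theta-\varepsilon)G^*-\varepsilon\alpha-2\beta M/\mu\ \ge\ (\theta-\varepsilon)G^*-\varepsilon H .\qquad∎$$

## C Proof of Lemma 4.6

Let $N_j$ be the number of attacks by members of $C_j$. Whichever set is recruited,
$$\mathbb E[N_j\mid\text{some member of $C_j$ is reported}]\le1+d_j.\tag{5}$$
To see this, condition on the identity of the first reported member. Each other member $v$ then attacks with probability at most $p_v$.

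Since $1+d_j\ge M_j$, the function
$$\psi_j(g)=\max\Big\{0,\ \frac{M_j-g(1+d_j)}{1-g}\Big\}$$
is nonincreasing on $[0,1)$. Put $\nu_j=\psi_j(\sigma_j)\le M_j$, with $\nu_j=0$ if $\sigma_j=1$.

**The weights.** Under $U^*$, let $J$ be the set of classes that contain a reported attacker. For $j\in J$, let $\tau_j$ be the target of the first reported member of $C_j$. Each $j$ lies in $J$ independently with probability $\sigma_j$. Given $J$, the $\tau_j$ are independent draws from $\mathbf q$. Define
$$\bar{\mathbf x}(J,\tau)=\mathbb E[\mathbf x^*(\mathbf V)\mid J,\tau]\in\mathcal P,\qquad \bar{\mathbf x}(\emptyset)=\mathbf x^*(\emptyset),$$
$$A_j(J)=\mathbb E[a_{\tau_j}\bar x_{\tau_j}(J,\tau)\mid J]\le\alpha,\qquad B(J)=\mathbb E\Big[\sum_iq_ia_i\bar x_i(J,\tau)\ \Big|\ J\Big]\le\beta,$$
and $W(J)=B(J)\sum_{l\notin J}\nu_l\le\beta M$. We share $W(J)$ equally among the classes in $J$ by setting
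$$\gamma_0=\Pr[J=\emptyset]\,W(\emptyset),\qquad\gamma_j=\mathbb E\Big[A_j(J)+\frac{W(J)}{|J|}\ \Big|\ j\in J\Big],$$
with $\gamma_j=0$ if $\sigma_j=0$. Then $\gamma_j\in[0,H]$ and
$$\gamma_0+\sum_j\gamma_j\sigma_j=\mathbb E\Big[\sum_{j\in J}A_j(J)+W(J)\Big].\tag{6}$$

**Part 1.** Divide the attacks under $U^*$ into four kinds.

1. The first reported attacks of the classes in $J$ contribute exactly $\mathbb E\sum_{j\in J}A_j(J)$.
2. The other reported attacks number at most the pairs of reported attackers in a common class. They contribute at most the first term of $\mathrm{err}$.
3. The unreported attacks in classes of $J$ number at most $\sum_j\sigma_jd_j$ in expectation. They contribute at most $\beta\sum_j\sigma_jd_j$.
4. The attacks in classes outside $J$ contribute $\mathbb E[B(J)\sum_{l\notin J}\nu_l^*]$, where $\nu_l^*=\mathbb E[N_l\mid l\notin J]$.

For the fourth kind, only classes with $\sigma_l<1$ matter. They satisfy
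$$(1-\sigma_l)\nu_l^*\le M_l-\sigma_l\le(1-\sigma_l)\nu_l+\sigma_ld_l .$$
So this kind contributes at most $\mathbb EW(J)+\beta\sum_l\sigma_ld_l$. Adding the four bounds and using (6) proves part 1.

**Part 2.** Recruit $U$, and let $g_j=\min\{\sigma_j,\sigma_{C_j}(U)\}$. The defender marks the classes with independent coins.

* If some member of $C_j$ is reported, she marks $j$ *genuine* with probability $g_j/\sigma_{C_j}(U)$. In that case $\tau_j$ is the target of its first reported member.
* If $j$ is not genuine, she marks it *invented* with probability $(\sigma_j-g_j)/(1-g_j)$. In that case $\tau_j$ is a fresh draw from $\mathbf q$.

Let $\Gamma$ be the set of genuine classes and $J\supseteq\Gamma$ the set of marked classes. She plays $\bar{\mathbf x}(J,\tau)$.

The classes are independent, with $\Pr[j\in\Gamma]=g_j$ and $\Pr[j\in J]=\sigma_j$. Condition on who attacks, who is reported and all marks. The $\tau_j$ are then independent draws from $\mathbf q$, and they are independent of the targets of attackers in unmarked classes. Thus $(J,\tau)$ has the same distribution as under $U^*$, and the marginal coverage is preserved.

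By (5), a class $l$ with $\sigma_l<1$ satisfies
$$\mathbb E[N_l\mid l\notin J]=\mathbb E[N_l\mid l\notin\Gamma]\ge\psi_l(g_l)\ge\nu_l .$$
Given $(J,\Gamma)$, the first reported attacks of the genuine classes therefore gain $\sum_{j\in\Gamma}A_j(J)$ in expectation, and the attacks in unmarked classes gain at least $W(J)$.

We count these gains only when $\Gamma\ne\emptyset$ or $J=\emptyset$. In the first case the defender has received a real tip. In the second she already plays $\mathbf x^*(\emptyset)$. Resetting the routine patrol therefore leaves the counted gains unchanged.

For $J\ne\emptyset$ we have $\mathbf 1[\Gamma\ne\emptyset]\ge|\Gamma|/|J|$, and $\Pr[j\in\Gamma\mid J]=g_j/\sigma_j$ for $j\in J$. With or without the reset, the gain is at least
$$\gamma_0+\mathbb E\sum_{j\in\Gamma}\Big(A_j(J)+\frac{W(J)}{|J|}\Big)=\gamma_0+\sum_j\gamma_jg_j .\qquad∎$$

## D Proof of Theorem 5.3

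We use the following bound. If $q_i\propto e^{g_i}$ and $q_i'\propto e^{g_i'}$, then
$$\|\mathbf q-\mathbf q'\|_1\le\|\mathbf g-\mathbf g'\|_\infty.\tag{7}$$
Indeed, the derivative of $\mathbf q$ in a direction $\mathbf d$ has norm $\sum_iq_i|d_i-\langle\mathbf q,\mathbf d\rangle|\le(\sum_iq_id_i^2)^{1/2}\le\|\mathbf d\|_\infty$.

**The algorithm.** Let $1/\delta=\lceil5(1+\lambda Q)/\varepsilon\rceil$. The *type* of a target consists of its four payoffs, each rounded down to a multiple of $\delta Q$. There are at most $(1/\delta+1)^4$ types.

Let $\mathcal Z$ be the set of vectors in $\mathcal P$ whose entries are multiples of $\delta$ and are nonincreasing in the index within each type. Such a vector is determined by the number of targets of each type at each value. Hence $|\mathcal Z|\le(n+1)^{(1/\delta+1)^5}$.

For each $\mathbf z\in\mathcal Z$, compute a rational distribution $\mathbf q^{\mathbf z}$ with $\|\mathbf q^{\mathbf z}-\mathsf{QR}(\mathbf z)\|_1\le\delta$, and solve the program of Lemma 5.2 for $(\mathbf q^{\mathbf z},\mathbf z)$. Take the $\mathbf z$ with the largest value $\Phi$, and let $\hat{\mathbf x}$ be the marginal coverage of its solution. Apply Lemma 5.1 to carry this solution from $\mathbf q^{\mathbf z}$ to $\mathbf q=\mathsf{QR}(\hat{\mathbf x})$, and output the resulting strategy $\mathbf x$. The running time is as stated.

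**The output.** Lemma 5.1 gives $\mathsf{MS}(U,\mathbf x,\mathbf q)=\hat{\mathbf x}$, so $\mathbf q$ is an exact fixed point. Since $\|\hat{\mathbf x}-\mathbf z\|_\infty\le\delta$, inequality (7) gives $\|\mathbf q-\mathbf q^{\mathbf z}\|_1\le(2\lambda Q+1)\delta$. By (2) and Lemma 5.1,
$$\mathsf{Util}(U,\mathbf x,\mathbf q)\ge\mathsf{val}(U):=\Phi-(2\lambda Q+1)\delta QM .$$

**A lower bound on $\Phi$.** Let $(\mathbf x^*,\mathbf q^*)$ attain $\mathsf{DefEU}^\infty(U)$, with marginal coverage $\hat{\mathbf x}^*$. Choose a type-preserving permutation $\pi$ of the targets such that $\hat x^*_{\pi(i)}$ is nonincreasing in $i$ within each type.

Let $q_i^\pi=q^*_{\pi(i)}$, and let $\mathbf x^\pi$ treat target $i$, in both tips and patrols, as $\mathbf x^*$ treats $\pi(i)$. Under $\mathbf q^\pi$, this strategy has marginal coverage $(\hat x^*_{\pi(i)})_i$. The relabeling changes the payoff of each attack by at most $\delta Q$, so
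$$\mathsf{Util}(U,\mathbf x^\pi,\mathbf q^\pi)\ge\mathsf{DefEU}^\infty(U)-\delta QM .$$

Round this marginal down to multiples of $\delta$, obtaining $\mathbf z'\in\mathcal Z$. The attacker's utility at target $i$ under $\mathbf z'$ is within $3\delta Q$ of his utility at $\pi(i)$ under $\hat{\mathbf x}^*$. By (7), $\|\mathbf q^{\mathbf z'}-\mathbf q^\pi\|_1\le(3\lambda Q+1)\delta$.

Lemma 5.1 now turns $\mathbf x^\pi$ into a feasible solution of the program for $\mathbf z'$. Together with (2), this gives
$$\Phi\ge\mathsf{DefEU}^\infty(U)-(3\lambda Q+4)\delta QM .$$
Hence $\mathsf{val}(U)\ge\mathsf{DefEU}^\infty(U)-5(1+\lambda Q)\delta QM\ge\mathsf{DefEU}^\infty(U)-\varepsilon QM$. ∎
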